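\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{Zero-sum risk-sensitive continuous-time stochastic games on a finite horizon: sharp growth conditions for Nash equilibria and finite values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We consider finite-horizon zero-sum games for Markov jump processes on Borel spaces, with a risk-sensitive parameter $\theta>0$, compact action sets, and payoff and transition rates that are continuous in the actions. Without any drift or growth condition, we prove that the game has a value in $[0,\infty]$, that the value is the least nonnegative solution of the integrated Shapley equation, and that the minimizer has an optimal Markov policy. Exploding paths, if there are any, are given utility zero. We then consider the class of non-explosive games that have a drift function $V$ and whose payoff rate and terminal reward are at most $F(V)$ and $G(V)$ up to a constant, for given nonnegative nondecreasing $F$ and $G$. Every game in this class has a Nash equilibrium if and only if $e^{\theta[sF(v)+G(v)]}=o(v)$ for each $s$ in $[0,T)$, where $T$ is the horizon. Every game in the class has a finite value if and only if $\int_0^T\sup_{v\ge1}v^{-1}e^{\theta[sF(v)+G(v)]}ds<\infty$. These results contain the existence theorem of Zhang, Guo and Xia, and they need neither a second drift function nor lower bounds on the payoffs. We also bound the error of value iteration under subcritical logarithmic growth and rates of order at most $V$, and we exhibit a game that has a finite value but no Nash equilibrium for every $\theta>0$ and $T>0$.

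\section{Introduction}\label{s1}

Markov jump processes describe systems, such as queues and populations, whose state changes at random moments. When two parties with opposite interests control the jump rates, one obtains a continuous-time version of the stochastic games of Shapley \cite{Sh}. If the fluctuations of the total payoff $X$ matter, it is customary since Howard and Matheson \cite{HM} to replace $\E[X]$ by the risk-sensitive criterion $\E[e^{\theta X}]$. The exponential magnifies rare large payoffs. A basic question for such games is therefore how fast the payoffs may grow before the value becomes infinite or the equilibria disappear.

In discrete time, B\"auerle and Rieder \cite{BR} solve zero-sum risk-sensitive games with Borel spaces and bounded rewards. In continuous time, infinite-horizon criteria are treated by Ghosh, Kumar and Pal \cite{GKP} and by Ghosh, Golui, Pal and Pradhan \cite{GGPP}. On a finite horizon, Guo and Zhang \cite{GZ17} solve the risk-neutral game under a drift condition, and Wei \cite{Wei} solves the risk-sensitive game with bounded costs. For a single minimizing controller, Guo, Liu and Zhang \cite{GLZ} allow unbounded costs by using two drift functions, while nonnegative costs can be handled with no drift function \cite{Z17,GZ20}.

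Our starting point is the theorem of Zhang, Guo and Xia \cite[Theorem 4.1]{ZGX}, which gives the value, a Markov Nash equilibrium and a unique solution of the Shapley equation for games with unbounded data. Besides compactness and continuity, it requires a drift function $V_0$ that dominates the jump rates, the bound
\begin{equation}\label{old}
|r|,\ |g|\le M_0+\sqrt{(\ln V_0)/2}
\end{equation}
on the payoff rate $r$ and the terminal reward $g$, a second drift function $V_1^2$ with $V_0^2\le M_1V_1$, and the continuity of $\int V_0\,dq$ in the actions. Golui \cite{Go} treats piecewise deterministic games with $\theta\le1$. For pure jump processes, the growth condition there reads $|r|,|g|\le M+\ln V/(2T+2)$, and a second drift function is again assumed.

In this paper we determine exactly how much growth a drift function permits in the model of \cite{ZGX}. (The flows and time-dependent data of \cite{Go} are not considered.) Compactness and continuity are assumed throughout. We first show that no further condition is needed for the existence of a value in $[0,\infty]$ and of an optimal Markov policy for the minimizer, provided exploding paths have utility zero (Theorem \ref{T1}). Next, fix nonnegative nondecreasing functions $F,G$, and consider all non-explosive games with a drift function $V$ such that $r\le M+F(V)$ and $g\le M+G(V)$ for some constant $M$. Put
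\begin{equation}\label{ell}
\ell(t,v):=v^{-1}e^{\theta[(T-t)F(v)+G(v)]},\qquad 0\le t\le T,\ v\ge1 .
\end{equation}
Our main result (Theorems \ref{T2} and \ref{T3}) is that all these games have a Nash equilibrium if and only if
\begin{equation}\tag{N}\label{N}
\lim_{v\to\infty}\ell(t,v)=0\quad\text{for every }t\in(0,T],
\end{equation}
and that all of them have a finite value if and only if
\begin{equation}\tag{I}\label{I}
\int_0^T\sup_{v\ge1}\ell(t,v)\,dt<\infty .
\end{equation}
For $F=\alpha\ln v$ and $G=\beta\ln v$, both conditions hold exactly when $\theta(\alpha T+\beta)\le1$ and $\theta\beta<1$. For comparison, $\alpha$ and $\beta$ can be taken arbitrarily small under \eqref{old}, and $\theta(\alpha T+\beta)\le1/2$ in \cite{Go}. The true boundary lies slightly beyond the logarithmic scale: if $G=0$ and
\begin{equation}\label{logs}
\theta TF(v)=\ln v+\ln\ln v-\gamma\ln\ln\ln v\quad\text{for large }v,
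\end{equation}
then both conditions hold exactly when $\gamma>1$. A finite value alone is not enough for an equilibrium. Example \ref{ex2} has bounded transition rates, a finite value, and no equilibrium, for every $\theta>0$ and $T>0$. Finally, we extend the error analysis of value iteration in \cite[Theorem 5.1]{ZGX} from bounded data to a class of unbounded data that includes all games of \cite[Theorem 4.1]{ZGX}.

Several of our tools are borrowed. Approximating the value from below comes from positive stochastic games in discrete time \cite{MP,KS,No} and from Feller's minimal solution \cite{Fe}; for risk-sensitive control, minimal solutions appear in \cite{Z17,GZ20}. Jensen's inequality in the time variable is used in \cite{GLZ,ZGX,Go} to bound the criterion. We refine it to an estimate at stopping times (Lemma \ref{L4}), which takes the place of the second drift function. The examples without equilibria build on the double-or-nothing example of optimal stopping theory; see \cite{CRS}.

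Section \ref{s2} describes the game and Section \ref{s3} collects the assumptions and lemmas. The main theorems are in Section \ref{s4}, the algorithm is in Section \ref{s5}, and two examples are in Section \ref{s6}. Section \ref{s7} concludes. Two longer proofs are given in the appendices.

\section{The model of stochastic games}\label{s2}

\textbf{Notation:} For a Borel space $X$, $P(X)$ is the space of probability measures on $X$ with the weak topology. We write $I_E$ for an indicator, $\|u\|$ for the supremum norm, $u'$ for the derivative in time, and $\E[Y;E]$ for $\E[YI_E]$. We use the convention $0\cdot\infty=0$.

As in \cite{ZGX}, a game model is a collection
\[
\mathbb M=\{S,\ (A,A(x),x\in S),\ (B,B(x),x\in S),\ r,\ q,\ g\}
\]
with the following components.
\begin{itemize}
\item[(a)] The state space $S$ and the action spaces $A$ and $B$ are Borel spaces. At state $x$, player 1 (the maximizer) chooses from $A(x)\ne\emptyset$ and player 2 (the minimizer) from $B(x)\neq\emptyset$. The set $K=\{(x,a,b):a\in A(x),b\in B(x)\}$ is Borel.
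\item[(b)] The payoff rate $r:K\to\mathbb R$ and the terminal reward $g:S\to\mathbb R$ are Borel, and $r(x,\cdot,\cdot)$ is bounded for each $x$.
\item[(c)] The transition rates $q(dy|x,a,b)$ form a signed kernel on $S$ given $K$ with total mass zero, and $\tilde q(D|x,a,b):=q(D\setminus\{x\}|x,a,b)$ is nonnegative. We put $q(x,a,b):=\tilde q(S|x,a,b)$ and require $q^*(x):=\sup_{a,b}q(x,a,b)<\infty$.
\end{itemize}
Mixed actions $\phi\in P(A(x))$ and $\psi\in P(B(x))$ in place of $a$ and $b$ indicate integration with respect to $\phi(da)\psi(db)$. The horizon $T>0$ and the parameter $\theta>0$ are fixed. A negative parameter is reduced to this case by changing the signs of $\theta$, $r$ and $g$.

The game may start at any $(T_0,X_0)=(t,x)\in[0,T]\times S$. Let $T_k$ be the $k$th jump time, $X_k$ the state entered then, and $h_k=(T_0,X_0,\dots,T_k,X_k)$.

\begin{defn}
A \emph{policy} $\pi_1$ of player 1 is a sequence of Borel maps $(h_k,s)\mapsto\pi_1^k(h_k,s)\in P(A(X_k))$, defined for $s>T_k$. It is \emph{Markov} if $\pi_1^k(h_k,s)=\pi_1(s,X_k)$ for a single Borel map $\pi_1(\cdot,\cdot)$. Policies of player 2 are defined with $B$ in place of $A$. The set of all policies of player $i$ is $\Pi_i$.
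\end{defn}

Given two policies, write $\phi_s=\pi_1^k(h_k,s)$ and $\psi_s=\pi_2^k(h_k,s)$ for the mixed actions used after the history $h_k$. The Ionescu Tulcea theorem gives a probability $\PP=\PP^{\pi_1,\pi_2}_{t,x}$ such that
\begin{equation}\label{law}
\PP(T_{k+1}\in ds,X_{k+1}\in dy\mid h_k)=e^{-\int_{T_k}^sq(X_k,\phi_v,\psi_v)dv}\,\tilde q(dy|X_k,\phi_s,\psi_s)\,ds,
\end{equation}
the remaining mass being placed on $T_{k+1}=\infty$. Let $x_s=X_k$ for $T_k\le s<T_{k+1}$, and let $T_\infty=\lim_kT_k$. For $s<T_\infty$ put $R_s=\exp(\theta\int_t^sr(x_v,\phi_v,\psi_v)dv)$. The criterion is
\[
J(\pi_1,\pi_2,t,x):=\E^{\pi_1,\pi_2}_{t,x}[Z]\in[0,\infty],\qquad Z:=R_Te^{\theta g(x_T)}I_{\{T_\infty>T\}} .
\]
The model is \emph{non-explosive} if $\PP(T_\infty>T)=1$ for all policies and starting points. In that case $J$ is the criterion of \cite{ZGX}.

\begin{defn}
The game has a \emph{value} at $(t,x)$ if $\sup_{\pi_1}\inf_{\pi_2}J=\inf_{\pi_2}\sup_{\pi_1}J$ there. A pair $(\hat\pi_1,\hat\pi_2)$ is a \emph{Nash equilibrium} if
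\[
J(\pi_1,\hat\pi_2,0,x)\le J(\hat\pi_1,\hat\pi_2,0,x)\le J(\hat\pi_1,\pi_2,0,x)\quad\text{for all }x\in S,\ \pi_1\in\Pi_1,\ \pi_2\in\Pi_2 .
\]
\end{defn}

\section{Preliminaries}\label{s3}

The first assumption is in force in all that follows. It is \cite[Assumption 4.1]{ZGX} without the condition involving $V_0$.

\begin{ass}\label{A1}
For each $x\in S$, the sets $A(x)$ and $B(x)$ are compact, and $r(x,a,b)$ and $q(D|x,a,b)$ are continuous in $(a,b)$ for every Borel set $D\subset S$.
\end{ass}

We use the following selection theorem \cite[Corollary 1]{BP}. Let $X,Y$ be Borel spaces, let $D\subset X\times Y$ be Borel with compact sections $D_x$, and let $f:D\to[-\infty,\infty]$ be Borel and lower semicontinuous on each section. Then the projection of $D$ on $X$ is Borel, and there is a Borel map on it that selects a minimizer of $f(x,\cdot)$ in $D_x$. (Extended values are handled by passing to $\arctan f$.) In particular the graphs of $A(\cdot)$ and $B(\cdot)$ are Borel. Hence so are those of the compact-valued maps $P(A(\cdot))$ and $P(B(\cdot))$. Also,
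\[
c(x):=q^*(x)+\theta\max_{a,b}|r(x,a,b)|
\]
is finite and Borel. For a Borel function $u(t,x)$ define, whenever the integral exists,
\begin{align*}
\cL u(t,x,\phi,\psi)&:=[c(x)+\theta r(x,\phi,\psi)-q(x,\phi,\psi)]u(t,x)+\int_Su(t,y)\tilde q(dy|x,\phi,\psi),\\
Hu(t,x)&:=\sup_{\phi\in P(A(x))}\inf_{\psi\in P(B(x))}\cL u(t,x,\phi,\psi).
\end{align*}
Thus $\cL$ integrates $u(t,\cdot)$ against a \emph{nonnegative} measure of mass $c+\theta r\le2c$. The operators $\cL$ and $H$ are monotone and are defined for all Borel $u$ with values in $[0,\infty]$.

\begin{lem}\label{L1}
\begin{description}
\item[(a)] Let $u$ be a real Borel function on $[0,T]\times S$ or on $(0,T]\times S$. Suppose that, for each $(t,x)$, $\cL|u|$ is bounded and $\cL u$ is continuous on $A(x)\times B(x)$; this holds if each $u(t,\cdot)$ is bounded. Then $Hu$ is Borel, and there are Markov policies $\pi_1,\pi_2$ such that, on the domain of $u$,
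\begin{equation}\label{sel}
\inf_\psi\cL u(t,x,\pi_1(t,x),\psi)=Hu(t,x)=\sup_\phi\cL u(t,x,\phi,\pi_2(t,x)).
\end{equation}
\item[(b)] If $0\le u_n\uparrow u\le\infty$ and each $u_n$ is bounded and Borel, then $Hu_n\uparrow Hu$, and some Markov policy $\pi_2$ satisfies the second equality in \eqref{sel}.
\end{description}
\end{lem}

\begin{proof}
(a) If $u(t,\cdot)$ is bounded, continuity follows by uniform approximation with simple functions. Under the hypothesis, $\cL u$ is jointly Borel, and it is continuous and biaffine in $(\phi,\psi)$ on a product of compact convex sets. By the minimax theorem \cite{Fan}, $\max_\phi\min_\psi\cL u=\min_\psi\max_\phi\cL u$. The selection theorem shows first that the inner extrema are Borel, and then that the outer ones are attained by Borel maps.

(b) The functions $f_n(t,x,\psi)=\max_\phi\cL u_n$ are Borel and continuous in $\psi$. By monotone convergence they increase to $f=\sup_\phi\cL u$, which is therefore Borel and lower semicontinuous in $\psi$. Fix $(t,x)$ and put $z=\lim_nHu_n=\lim_n\min_\psi f_n$. The nonempty compact sets $\{\psi:f_n\le z\}$ decrease, so they have a common point. Thus $\min_\psi f\le z\le Hu\le\min_\psi f$. Take for $\pi_2$ a Borel minimizer of $f$.
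\end{proof}

We call policies satisfying \eqref{sel} \emph{selectors} for $u$. Instead of a Dynkin formula on the whole interval, we use a formula for one jump at a time, which needs no growth condition. Put
\[
\sigma_k:=T_k\wedge T,\qquad Y_k^u:=R_{\sigma_k}u(\sigma_k,x_{\sigma_k}),\qquad
\cD u:=u'-cu+\cL u=u'+\theta ru+\int_Su\,dq .
\]
The variable $Y^u_k$ is a function of $h_k$, and $Y^u_{k+1}=Y^u_k$ on $\{T_k\ge T\}$. The events $\{T_k\ge T\}$ increase to $\{T_\infty>T\}$.

\begin{lem}\label{L2}
Consider a history $h_k$ with $T_k<T$ and $X_k=y$. Let $u$ be Borel, with $u(\cdot,y)$ finite and absolutely continuous on $[T_k,T]$. Suppose that $u\ge0$, or that $\int|u(s,z)|\tilde q(dz|y,a,b)$ is bounded in $s\in[T_k,T]$ and $(a,b)$. Then
\[
\E[Y^u_{k+1}\mid h_k]=Y^u_k+R_{T_k}\int_{T_k}^Te_s\,\cD u(s,y,\phi_s,\psi_s)\,ds,
\]
where $e_s=\exp\int_{T_k}^s[\theta r(y,\phi_v,\psi_v)-q(y,\phi_v,\psi_v)]dv$.
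\end{lem}

\begin{proof}
By \eqref{law}, the left side equals
\[
R_{T_k}\Big[e_Tu(T,y)+\int_{T_k}^Te_s\int_Su(s,z)\tilde q(dz|y,\phi_s,\psi_s)\,ds\Big].
\]
Substitute $e_Tu(T,y)=u(T_k,y)+\int_{T_k}^Te_s[u'+(\theta r-q)u]\,ds$, in which the integral converges absolutely.
\end{proof}

Integrating the densities \eqref{law} over a simplex also gives
\begin{equation}\label{poi}
\PP\big(T_k<T,\ q^*(X_j)\le m\text{ for all }j<k\big)\le (mT)^k/k! .
\end{equation}

We now state the growth assumption. From here on, $F,G:[1,\infty)\to[0,\infty)$ are given nondecreasing functions.

\begin{ass}\label{A2}
There are a Borel function $V:S\to[1,\infty)$ and constants $\rho,M\ge0$ such that
\begin{description}
\item[(i)] $\int_SV(y)q(dy|x,a,b)\le\rho V(x)$ on $K$;
\item[(ii)] the model is non-explosive;
\item[(iii)] $r(x,a,b)\le M+F(V(x))$ on $K$, and $g(x)\le M+G(V(x))$ on $S$.
\end{description}
\end{ass}

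A function satisfying (i) is called a \emph{drift function}. It obeys
\begin{equation}\label{LV}
\cL V\le(\rho+2c)V .
\end{equation}

\begin{lem}\label{L3}
Under Assumption \ref{A2}(i), for all policies, all starting points $(t,x)$, and all $s\in[t,T]$, $k\ge0$ and $N>0$,
\[
\E[V(x_{s\wedge\sigma_k})]\le e^{\rho T}V(x),\qquad \PP\big(\sup_jV(x_{\sigma_j})>N\big)\le e^{\rho T}V(x)/N .
\]
If moreover $q^*$ is bounded on each set $\{V\le N\}$, then Assumption \ref{A2}(ii) holds.
\end{lem}

\begin{proof}
Apply Lemma \ref{L2} with $r=0$, horizon $s$ and $u(v,y)=e^{-\rho v}V(y)$. It shows that $e^{-\rho(T_k\wedge s)}V(x_{T_k\wedge s})$, $k\ge0$, is a nonnegative supermartingale. This gives the first bound, and the maximal inequality gives the second. If $q^*$ is bounded on $\{V\le N\}$, the second bound and \eqref{poi} yield $\PP(T_\infty\le T)\le e^{\rho T}V(x)/N$. Let $N\to\infty$.
\end{proof}

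With $\ell$ as in \eqref{ell}, define the $(0,\infty]$-valued functions
\[
\bar\ell(t,v):=\sup_{w\ge v}\ell(t,w),\qquad W(t,x):=V(x)\,\bar\ell(t,V(x)).
\]
The function $\bar\ell$ is nonincreasing in both arguments. It is Borel, since by the monotonicity of $F$ and $G$ the supremum may be taken over rational $w>v$. The next lemma is the key estimate. It gives both a bound on $J$ and uniform integrability.

\begin{lem}\label{L4}
Let Assumption \ref{A2} hold, and put $C_0=2e^{\theta M(T+1)+\rho T}$. For all policies, all starting points $(t,x)$ with $t<T$, all $k\ge0$ and $N\ge1$, and every event $E$,
\[
\max\big\{\E[Y_k^W;E],\ \E[Z;E]\big\}\le C_0\,\bar\ell(t,N)\,[N\PP(E)+V(x)] .
\]
In particular, $J(\pi_1,\pi_2,t,x)\le2C_0W(t,x)$ on $[0,T]\times S$.
\end{lem}

\begin{proof}
The function $\Phi(v):=v\ell(t,v)$ is nondecreasing. Treating $v\le N$ and $v\ge N$ separately, we get
\begin{equation}\label{aff}
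\Phi(v)\le\bar\ell(t,N)(N+v),\qquad v\ge1 .
\end{equation}
Write $\sigma=\sigma_k$ and $U_s=V(x_{s\wedge\sigma})$. Fix a path and a number $w\ge U_T$. Then $U_s\vee w\ge V(x_s)$ for $s\le\sigma$, and $U_s\vee w=w$ for $s\ge\sigma$. Hence
\begin{align*}
&\int_t^\sigma r(x_s,\phi_s,\psi_s)ds+(T-\sigma)F(w)+G(w)\\
&\qquad\le MT+\frac1{T-t}\int_t^T\big[(T-t)F(U_s\vee w)+G(U_s\vee w)\big]ds .
\end{align*}
By Jensen's inequality and \eqref{aff},
\[
R_\sigma\,w\,\ell(\sigma,w)\le\frac{e^{\theta MT}}{T-t}\int_t^T\Phi(U_s\vee w)ds
\le e^{\theta MT}\bar\ell(t,N)\Big[N+\frac1{T-t}\int_t^TU_s\,ds+w\Big].
\]
Multiply by $U_T/w\le1$ and take the supremum over $w\ge U_T$. This gives
\[
Y_k^W\le e^{\theta MT}\bar\ell(t,N)\Big[N+\frac1{T-t}\int_t^TU_s\,ds+U_T\Big].
\]
By Lemma \ref{L3}, $\E[Y_k^W;E]\le e^{-\theta M}C_0\bar\ell(t,N)[N\PP(E)+V(x)]$. Since $e^{\theta g}\le e^{\theta M}W(T,\cdot)$, we have $ZI_{\{T_k\ge T\}}\le e^{\theta M}Y_k^W$, and the bound for $Z$ follows by monotone convergence. For the last claim take $N=V(x)$ and the sure event; the case $t=T$ is immediate.
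\end{proof}

\section{The existence of Nash equilibria}\label{s4}

The \emph{Shapley equation} of the game is
\begin{equation}\label{SE}
\begin{cases}
\displaystyle u'(t,x)+\sup_{\phi\in P(A(x))}\inf_{\psi\in P(B(x))}\Big[\theta r(x,\phi,\psi)u(t,x)+\int_Su(t,y)q(dy|x,\phi,\psi)\Big]=0,\\
u(T,x)=e^{\theta g(x)}.
\end{cases}
\end{equation}
Solutions are understood to be Borel and locally absolutely continuous in $t$, and to satisfy the equation for each $x$ and almost every $t$. The first line says $u'-cu+Hu=0$. Its integrated form is $u=\Gamma u$, where
\begin{equation}\label{Gam}
\Gamma u(t,x):=e^{-c(x)(T-t)+\theta g(x)}+\int_t^Te^{-c(x)(s-t)}Hu(s,x)\,ds .
\end{equation}
This operator is monotone and makes sense for $[0,\infty]$-valued functions.

We proceed in three steps. We first construct the value with no growth condition, then show that \eqref{N} and \eqref{I} are sufficient, and finally show that they are necessary. The first step uses the Borel sets
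\[
S_m:=\{x\in S:\ c(x)\le m,\ g(x)\le m\}\uparrow S
\]
and the events $\Omega_m:=\{x_{\sigma_k}\in S_m\text{ for all }k\}$.

\begin{prop}\label{P1}
Let $w\ge0$ be bounded and Borel on $[0,T]\times S$, absolutely continuous in $t$, and zero for $x\notin S_m$.
\begin{description}
\item[(a)] Suppose that $w(T,\cdot)\le e^{\theta g}$, and that $\pi_1$ is a Markov policy with $\inf_\psi\cD w(s,y,\pi_1(s,y),\psi)\ge0$ for each $y\in S_m$ and almost every $s$. Then $w(t,x)\le J(\pi_1,\pi_2,t,x)$ for all $\pi_2,t,x$.
\item[(b)] Suppose that $w(T,\cdot)\ge e^{\theta g}$ on $S_m$, and that $\pi_2$ is a Markov policy with $\sup_\phi\cD w(s,y,\phi,\pi_2(s,y))\le0$ for each $y\in S_m$ and almost every $s$. Then $\E^{\pi_1,\pi_2}_{t,x}[Z;\Omega_m]\le w(t,x)$ for all $\pi_1,t,x$.
\end{description}
\end{prop}

\begin{proof}
Let $I_k$ be the indicator of $\{x_{\sigma_j}\in S_m\text{ for all }j\le k\}$. Since $w$ vanishes off $S_m$, we have $I_0Y_0^w=w(t,x)$ and $I_{k+1}Y^w_{k+1}=I_kY^w_{k+1}$. Also $I_kY_k^w\le e^{mT}\|w\|$. By Lemma \ref{L2}, $I_kY^w_k$ is a submartingale in case (a) and a supermartingale in case (b). In case (a), splitting according to whether $T_k\ge T$ and using \eqref{poi}, we get
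\[
w(t,x)\le\E[I_kY_k^w]\le\E[Z]+e^{mT}\|w\|(mT)^k/k! .
\]
In case (b), $w(t,x)\ge\E[I_kY_k^w]\ge\E[Z;\Omega_m\cap\{T_k\ge T\}]$. Let $k\to\infty$.
\end{proof}

\begin{thm}\label{T1}
Let only Assumption \ref{A1} hold. Put $u_0=0$ and $u_{n+1}=I_{S_n}\Gamma u_n$. Then $u_n$ increases to a Borel function $\varphi:[0,T]\times S\to[0,\infty]$ with the following properties.
\begin{description}
\item[(a)] $\varphi$ is the least nonnegative Borel solution of $u=\Gamma u$. If $\varphi(t,x)<\infty$, then $\varphi(\cdot,x)$ is finite and absolutely continuous on $[t,T]$ and satisfies \eqref{SE} there.
\item[(b)] Player 2 has a Markov selector $\hat\pi_2$ for $\varphi$, and $\sup_{\pi_1}J(\pi_1,\hat\pi_2,t,x)=\varphi(t,x)$ for all $(t,x)$.
\item[(c)] Each selector $\pi_{1,n}$ of player 1 for $u_n$ satisfies $\inf_{\pi_2}J(\pi_{1,n},\pi_2,t,x)\ge u_{n+1}(t,x)$ for all $(t,x)$.
\item[(d)] The game has the value $\varphi(t,x)$ at every $(t,x)$. The value is unchanged if the players are restricted to Markov policies.
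\end{description}
\end{thm}

\begin{proof}
(a) By induction, $u_n$ is Borel, $u_n\le u_{n+1}$, and $\|u_{n+1}\|\le e^{\theta n}+2nT\|u_n\|<\infty$. Lemma \ref{L1}(b) and monotone convergence give $\varphi=\Gamma\varphi$. If $u=\Gamma u\ge0$, then $u_n\le u$ by induction, so $\varphi\le u$. If $\varphi(t,x)<\infty$, then $H\varphi(\cdot,x)$ is integrable on $[t,T]$, and the remaining claims follow from \eqref{Gam}.

(c) For $y\in S_n$ we have $u_{n+1}'-cu_{n+1}=-Hu_n$ almost everywhere. So, when player 1 uses $\pi_{1,n}(s,y)$ and $\psi$ is arbitrary,
\[
\cD u_{n+1}=\cL u_{n+1}-Hu_n\ge\cL u_n-Hu_n\ge0 .
\]
Now apply Proposition \ref{P1}(a).

(b), (d) Lemma \ref{L1}(b) provides $\hat\pi_2$. Fix any $\pi_1$. We claim that $\E[Y^\varphi_{k+1}\mid h_k]\le Y_k^\varphi$. This is trivial if $T_k\ge T$ or $\varphi(T_k,X_k)=\infty$. Otherwise Lemma \ref{L2} applies by (a), and $\cD\varphi=\cL\varphi-H\varphi\le0$ under $\hat\pi_2$. Therefore
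\[
\varphi(t,x)\ge\E[Y_k^\varphi]\ge\E[Z;T_k\ge T]\uparrow J(\pi_1,\hat\pi_2,t,x).
\]
Together with (c), this gives
\[
\varphi\le\sup_n\inf_{\pi_2}J(\pi_{1,n},\pi_2)\le\sup_{\pi_1}\inf_{\pi_2}J\le\inf_{\pi_2}\sup_{\pi_1}J\le\sup_{\pi_1}J(\pi_1,\hat\pi_2)\le\varphi .
\]
The same chain holds within the class of Markov policies.
\end{proof}

Two questions remain: whether $\varphi$ is finite, and whether player 1 can guarantee it exactly.

\begin{thm}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{description}
\item[(a)] Suppose \eqref{N}. Then $\varphi$ is finite on $(0,T]\times S$, and it is the only solution of \eqref{SE} there that is bounded in absolute value by a multiple of $W$. There are Markov selectors $\hat\pi_1,\hat\pi_2$ for $\varphi$ on $(0,T]\times S$, and
\begin{equation}\label{saddle}
J(\pi_1,\hat\pi_2,t,x)\le\varphi(t,x)\le J(\hat\pi_1,\pi_2,t,x)
\end{equation}
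for all $\pi_1\in\Pi_1$, $\pi_2\in\Pi_2$ and $(t,x)\in[0,T]\times S$. In particular, $(\hat\pi_1,\hat\pi_2)$ is a Nash equilibrium.
\item[(b)] Suppose \eqref{I}. Then $\varphi$ is finite and solves \eqref{SE} on all of $[0,T]\times S$.
\end{description}
\end{thm}

\begin{proof}
By Lemma \ref{L4} and Theorem \ref{T1}(d), $\varphi\le2C_0W$.

(a) Condition \eqref{N} implies that, for $t>0$, $\bar\ell(t,1)<\infty$ and $\bar\ell(t,N)\to0$ as $N\to\infty$. So $\varphi$ is finite for $t>0$, and it solves \eqref{SE} on $(0,T]\times S$ by Theorem \ref{T1}(a).

Let $u$ be any solution on $(0,T]\times S$ with $|u|\le CW$. For fixed $t>0$, the function $u(t,\cdot)I_{\{V\le N\}}$ is bounded, and \eqref{LV} gives
\[
\cL\big(|u|I_{\{V>N\}}\big)(t,x,a,b)\le C\,\bar\ell(t,N)\,(\rho+2c(x))V(x).
\]
Thus $\cL|u|$ is bounded in $(a,b)$, and $\cL u$ is a uniform limit of continuous functions of $(a,b)$. By Lemma \ref{L1}(a), $u$ has selectors $\hat\pi_1,\hat\pi_2$.

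Start the game at $(t,x)$ with $0<t<T$. On $[t,T]\times S$ we have $|u|\le C\bar\ell(t,1)V$, so Lemma \ref{L2} applies, and $Y^u_k$ is integrable by Lemma \ref{L4}. Since $\cD u=\cL u-Hu$, the sequence $Y^u_k$ is a submartingale under $(\hat\pi_1,\pi_2)$ and a supermartingale under $(\pi_1,\hat\pi_2)$. Under any pair of policies,
\[
\E[Y_k^u]=\E[Z;T_k\ge T]+\E[Y^u_k;T_k<T].
\]
The first term tends to $J$. By non-explosion $\PP(T_k<T)\to0$, so Lemma \ref{L4} gives
\[
\limsup_{k\to\infty}\E[|Y_k^u|;T_k<T]\le CC_0\,\bar\ell(t,N)V(x)
\]
for every $N$. Hence the second term tends to zero. We conclude that $J(\pi_1,\hat\pi_2,t,x)\le u(t,x)\le J(\hat\pi_1,\pi_2,t,x)$. So $u$ is the value, that is, $u=\varphi$. This proves uniqueness, and also \eqref{saddle} for $t>0$.

Now let $t=0$. The first inequality in \eqref{saddle} is Theorem \ref{T1}(b), because the action at time $0$ plays no role. For the second, fix $\pi_2$ and $s\in(0,T)$. Let $\pi_2^0$ be the policy that acts as $\pi_2$ does after the entry $T_0$ of the history has been replaced by $0$. Keeping only the paths with $T_1>s$, we get from \eqref{law} that
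\[
J(\hat\pi_1,\pi_2,0,x)\ge e^{-c(x)s}J(\hat\pi_1,\pi_2^0,s,x)\ge e^{-c(x)s}\varphi(s,x).
\]
Since $\varphi=\Gamma\varphi$, the right side increases to $\varphi(0,x)$ as $s\downarrow0$, whether this limit is finite or not.

(b) We have $\varphi(s,\cdot)\le2C_0\bar\ell(s,1)V$. By \eqref{LV} and $\varphi=\Gamma\varphi$,
\[
\varphi(0,x)\le e^{\theta g(x)}+2C_0(\rho+2c(x))V(x)\int_0^T\bar\ell(s,1)\,ds<\infty .
\]
Theorem \ref{T1}(a) completes the proof.
\end{proof}

Neither condition can be weakened, for any choice of $F$ and $G$.

\begin{thm}\label{T3}
Let $\theta,T,F,G$ be given.
\begin{description}
\item[(a)] If \eqref{N} fails, there is a model satisfying Assumptions \ref{A1} and \ref{A2}, with at most two actions at each state, that has $\varphi\le2V$ but no Nash equilibrium.
\item[(b)] If \eqref{I} fails, there is a model satisfying Assumptions \ref{A1} and \ref{A2}, with bounded transition rates, in which $\varphi(0,x)=\infty$ for some $x$.
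\end{description}
In both models $S$ is countable, $r,g\ge0$, $q^*/V$ is bounded, and $\int V\,dq$ is continuous in the actions.
\end{thm}

The two models are constructed in Appendix \ref{appA}.

\begin{cor}\label{C1}
Every model satisfying Assumptions \ref{A1} and \ref{A2} has a finite value and a Nash equilibrium if and only if \eqref{I} holds and $e^{\theta G(v)}=o(v)$. In particular:
\begin{description}
\item[(a)] for $F=\alpha\ln v$ and $G=\beta\ln v$ with $\alpha,\beta\ge0$, this is so if and only if $\theta(\alpha T+\beta)\le1$ and $\theta\beta<1$;
\item[(b)] for $G=0$ and $F$ as in \eqref{logs}, this is so if and only if $\gamma>1$.
\end{description}
\end{cor}

\begin{proof}
By Theorems \ref{T2} and \ref{T3}, the property is equivalent to \eqref{N} and \eqref{I} together. The condition $e^{\theta G(v)}=o(v)$ is \eqref{N} at $t=T$. It implies \eqref{N} for all $t$ if $F$ is bounded. If $F$ is unbounded, then \eqref{I} implies \eqref{N}, because $\bar\ell(t/2,1)<\infty$ and $\ell(t,v)\le\bar\ell(t/2,1)e^{-\theta tF(v)/2}$.

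In case (a), $\ell(t,v)=v^{\theta[\alpha(T-t)+\beta]-1}$, and the claim follows.

In case (b), we may assume $\gamma\ge0$ by monotonicity. Put $z=\theta F(v)$. For large $v$, $\ell(t,v)$ lies between two constant multiples of $z(\ln z)^{-\gamma}e^{-tz}$. As $t\downarrow0$, the supremum of this expression over large $z$ is of exact order $t^{-1}(\ln(1/t))^{-\gamma}$. Indeed, take $z=1/t$ for the lower bound, and split at $z=t^{-1/2}$ for the upper bound. So \eqref{I} holds exactly when $\gamma>1$.
\end{proof}

\begin{rem}\label{R1}
Theorem \ref{T2} contains \cite[Theorem 4.1]{ZGX}. Under the hypotheses there, $q^*\le L_0V_0$, so the model is non-explosive by Lemma \ref{L3}. By \eqref{old}, Assumption \ref{A2} holds with $F=\alpha\ln v$ and $G=\beta\ln v$ for any $\alpha,\beta>0$, both for $V=V_0$ and for $V=V_1^2$. Take $\theta\alpha T=\theta\beta=1/4$, so that $V^{1/4}\le W\le V^{1/2}$. The choice $V=V_0$ gives the equilibrium, and bounds $\varphi$ and $|\varphi'|$ by multiples of $V_0$ and $V_0^2\le M_1V_1$, respectively. The choice $V=V_1^2$ gives uniqueness among all $V_0$-bounded solutions, since $V_0\le M_1^{1/2}V^{1/4}$.
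\end{rem}

\begin{rem}
Necessity in Theorem \ref{T3} refers to the class of all models with the given $F$ and $G$. An individual model may have an equilibrium although \eqref{N} fails, for instance because it has another, larger drift function to which Theorem \ref{T2} applies.
\end{rem}

\section{Algorithm}\label{s5}

The iteration in Theorem \ref{T1} converges to the value under Assumption \ref{A1} alone, and each iterate is a payoff that player 1 can guarantee. To obtain an error bound for both players, we fix the truncation level $m\ge1$ and proceed as follows.
\begin{enumerate}
\item Set $w_0=0$ and $n=\lceil(\theta+9T+1)m\rceil$.
\item For $j=0,\dots,n$, find the value $Hw_j(t,x)$ of the static game with payoff $\cL w_j(t,x,a,b)$ for $x\in S_m$, and set $w_{j+1}=I_{S_m}\Gamma w_j$.
\item Return $w_{n+1}$ and selectors $\pi_1^*,\pi_2^*$ for $w_n$.
\end{enumerate}
For finite action sets, the static games are matrix games and can be solved by linear programming, as in \cite{ZGX}. We assume, as is done there, that these games and the integrals are evaluated exactly.

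\begin{thm}\label{T4}
Let Assumptions \ref{A1} and \ref{A2} hold with $F=\alpha\ln v$, $G=\beta\ln v$ and $p:=\theta(\alpha T+\beta)<1$. Suppose also that $c\le LV$ for a constant $L>0$. Then there is a constant $C$, depending only on $\theta,T,\rho,M,L,\beta$, such that for all $m\ge1$ and all $(t,x)$,
\begin{align*}
w_{n+1}(t,x)&\le\inf_{\pi_2}J(\pi_1^*,\pi_2,t,x)\le\varphi(t,x)\\
&\le\sup_{\pi_1}J(\pi_1,\pi_2^*,t,x)\le w_{n+1}(t,x)+CV(x)\,m^{p-1}.
\end{align*}
\end{thm}

The proof is in Appendix \ref{appB}. By Remark \ref{R1}, the theorem applies with $V=V_0$ and every $p\in(0,1)$ under the hypotheses of \cite[Theorem 4.1]{ZGX}.

\section{Examples}\label{s6}

The first example is covered by our results but not by the earlier ones. The second shows that Theorem \ref{T1} cannot be strengthened to give an equilibrium, even when the value is finite for all parameters.

\begin{exm}[Heavy-tailed growth]\label{ex1}
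Let $S=[1,\infty)$, and let $A(x)=A$ and $B(x)=B$ be finite. At rate $\lambda(a,b)>0$, the state is multiplied by an independent factor with density $2z^{-3}$ on $(1,\infty)$. Let $g=0$ and $r(x,a,b)=\kappa(a,b)\ln x$, where $\max\kappa=1/(\theta T)$. The factor has mean $2$, so $V(x)=x$ is a drift function with $\rho=\max\lambda$. By Theorem \ref{T2} and Corollary \ref{C1}(a), the game has a finite value and a Markov Nash equilibrium.

Condition \eqref{old} would force the drift function to grow at least like $x^2$, and so would the growth condition of \cite{Go} when $\theta\le1$. No such drift function exists, since the factor has infinite second moment.
\end{exm}

\begin{exm}\label{ex2}
Let $S=\mathbb Z$ and $r=0$. The states $x\le0$ are absorbing. Put $g(-n)=3^n$ for $n\ge1$, and $g=0$ elsewhere. Each state $n\ge1$ is left at rate $1$. There, player 1 chooses \emph{stop} or \emph{go}, and player 2 chooses \emph{brake} or \emph{pass}. With $\eta_n=e^{-9^n}$, the next state is
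\begin{itemize}
\item $-n$ or $0$, with probability $1/2$ each, after \emph{stop};
\item $n+1$, after (\emph{go}, \emph{pass});
\item $n+1$ with probability $\eta_n$ and $-n$ otherwise, after (\emph{go}, \emph{brake}).
\end{itemize}
\end{exm}

\begin{prop}
For every $\theta>0$ and $T>0$, the game of Example \ref{ex2} has a finite value at all starting points and has no Nash equilibrium.
\end{prop}

\begin{proof}
Put $d_n=e^{\theta3^n}-1$. The policies ``always stop'' and ``always brake'' show that
\begin{equation}\label{exb}
\tfrac12(1-e^{-(T-t)})d_n\le\varphi(t,n)-1\le d_n+\sum_{j>n}\eta_{j-1}d_j<\infty .
\end{equation}
Let $\delta_n=4d_n/d_{n+1}$. Since $d_{n+1}\ge d_n^3$, we have $\delta_nd_n\le4/d_n$. So we can choose $n_0$ such that $\delta_n\le\min\{1,T\}$ for $n\ge n_0$ and
\begin{equation}\label{exc}
\sum_{n\ge n_0}\delta_nd_n<\varphi(0,n_0)-1 .
\end{equation}
Let $n\ge n_0$ and $s\le T-\delta_n$. By \eqref{exb} and $1-e^{-\delta_n}\ge\delta_n/2$, we have $\varphi(s,n+1)-1\ge d_n$. Thus, whatever player 2 does, the mean of $\varphi-1$ after a jump from $n$ at time $s$ is at least $d_n$ under \emph{go}, while it equals $d_n/2$ under \emph{stop}. For the policy $\hat\pi_2$ of Theorem \ref{T1}(b), it follows that
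\[
\cD\varphi(s,n,\phi,\hat\pi_2(s,n))\le-\tfrac12d_n\,\phi(\text{stop})\quad\text{for almost all }s\le T-\delta_n\text{ and all }\phi .
\]

Suppose that $\pi_1$ is part of a Nash equilibrium. Then it guarantees $\varphi(0,n_0)$ from $(0,n_0)$. For this starting point and $k=n-n_0$, put
\[
\mu_n(\pi_2)=\E^{\pi_1,\pi_2}_{0,n_0}\Big[\int_{T_k}^{T-\delta_n}e^{-(s-T_k)}\pi_1^k(h_k,s)(\text{stop})\,ds;\ X_k=n,\ T_k<T-\delta_n\Big].
\]
Under $(\pi_1,\hat\pi_2)$, Lemma \ref{L2} gives $\E[Y^\varphi_{k+1}]\le\E[Y_k^\varphi]-\frac12d_n\mu_n(\hat\pi_2)$. On the other hand, $\lim_k\E[Y_k^\varphi]\ge J(\pi_1,\hat\pi_2,0,n_0)\ge\varphi(0,n_0)=Y_0^\varphi$. Hence $\mu_n(\hat\pi_2)=0$ for all $n\ge n_0$.

Let $\pi_2^\circ$ be the policy ``always pass''. Under \emph{go}, the rate from $j$ to $j+1$ always lies in $[\eta_j,1]$, and under \emph{stop} it is zero. So \eqref{law} gives $\mu_n(\pi_2^\circ)\le\mu_n(\hat\pi_2)/(\eta_{n_0}\cdots\eta_{n-1})=0$. Under $\pi_2^\circ$, the state $-n$ can be entered only through \emph{stop}, and therefore almost surely not before time $T-\delta_n$. The probability that it is entered by time $T$ is thus at most $\delta_n$. Hence $J(\pi_1,\pi_2^\circ,0,n_0)\le1+\sum_{n\ge n_0}\delta_nd_n$. By \eqref{exc} this is less than $\varphi(0,n_0)$, a contradiction.
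\end{proof}

\section{Conclusion}\label{s7}

For finite-horizon zero-sum risk-sensitive games with compact action sets and continuous rates, we have separated three questions. The value exists in $[0,\infty]$ without any growth condition, when exploding paths have utility zero. Over the class of non-explosive games whose payoffs are bounded above by given functions of a drift function, Nash equilibria are guaranteed exactly under \eqref{N}, and finite values exactly under \eqref{I}. It would be of interest to find the corresponding conditions for narrower classes. We have not determined whether \eqref{N} remains necessary when the transition rates are bounded, or whether \eqref{I} remains necessary when all action sets are finite.

\appendix
\section{Proof of Theorem \ref{T3}}\label{appA}

In both models player 2 has a single action, and we omit it from the notation.

\begin{proof}[Proof of part (a)]
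The model is a double-or-nothing ladder. The prize at each level is paid through a chain of many short phases, so that its size hardly depends on the time at which it is claimed.

\emph{Step 1: the prizes.} Since \eqref{N} fails and $\ell$ is nonincreasing in $t$, there is $t_0\in(0,T)$ with $\limsup_{v\to\infty}\ell(t_0,v)>0$. Put $\tau=T-t_0$ and $d=t_0/3$. Choose $M\ge0$ and $2\le v_1<v_2<\cdots$ such that
\[
v_n\ge4^n/d,\qquad e^{\theta[\tau F(v_n)+G(v_n)+M]}\ge v_n .
\]
Let $m_n=\lceil v_n\rceil$. Let $D_n$ have the gamma distribution with shape $m_n$ and rate $m_n/\tau$, so that its mean is $\tau$. The map
\[
z\mapsto\E\exp\big(\theta z[F(v_n)D_n+G(v_n)+M]\big)
\]
is continuous from $[0,1]$ to $[1,\infty]$, by the explicit form of the gamma moment generating function. It equals $1$ at $z=0$, and it is at least $v_n$ at $z=1$ by Jensen's inequality. Hence there are $f_n\in[0,F(v_n)]$ and $g_n\in[0,G(v_n)+M]$ with
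\[
\E\,e^{\theta(f_nD_n+g_n)}=(1-2^{-n})v_n .
\]
For $s\in[0,T]$ put $P_n(s)=\E\exp(\theta[f_n\min\{D_n,T-s\}+g_n])$. Then
\begin{equation}\label{pr}
1\le P_n(s)\le(1-2^{-n})v_n,\qquad P_n(s)\ge(1-2^{-n})v_n\,\PP(\tilde D_n\le T-s),
\end{equation}
where $\tilde D_n$ has the exponentially tilted law, which is gamma with shape $m_n$ and rate $m_n/\tau-\theta f_n$. By Jensen's inequality again, $\theta f_n\tau\le\ln v_n=o(m_n)$. So the mean of $\tilde D_n$ tends to $\tau$ and its variance tends to zero. Since $T-2d=\tau+d$, we obtain
\begin{equation}\label{pr2}
P_n(s)/v_n\to1\quad\text{uniformly in }s\in[0,2d].
\end{equation}

\emph{Step 2: the model.} The states are an absorbing state $0$, the levels $n\ge1$, and the phases $(n,i)$ with $0\le i\le m_n$. Put $V(0)=1$ and $V(n)=V(n,i)=v_n$. At $0$ and at the levels, $r=g=0$.

Level $n$ is left at rate $v_n$ under both of the actions \emph{stop} and \emph{go}. Under \emph{stop}, the next state is $(n,m_n)$. Under \emph{go}, it is $n+1$ with probability $v_n/v_{n+1}$, and $0$ otherwise. For $i\ge1$, the phase $(n,i)$ has payoff rate $f_n$ and jumps to $(n,i-1)$ at rate $m_n/\tau$. The phase $(n,0)$ is absorbing and has payoff rate zero. Finally, $g(n,i)=g_n$ for all $i$. The expected utility from $(n,m_n)$ at time $s$ is then $P_n(s)$.

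Under \emph{go} at level $n$ we have $\int V\,dq=v_n(1-v_n/v_{n+1})\le V(n)$. In all other cases $\int V\,dq=0$. Also $q^*\le(1+2/\tau)V$. By Lemma \ref{L3}, Assumption \ref{A2} holds with $\rho=1$. The continuity requirements are trivial.

\emph{Step 3: reduction to optimal stopping.} Start at level $1$ at time $0$. Let $\xi_j$ be exponential with rate $v_j$ and let $\chi_j$ be uniform on $[0,1]$, all independent. Put $\zeta_n=\xi_1+\dots+\xi_n$ and
\[
y_n=v_n^{-1}\big(P_n(\zeta_n)-1\big)I_{\{\zeta_n\le T\}},\qquad y_\infty=0 .
\]
A policy specifies the probability $p_n(s_1,\dots,s_{n-1},s)$ of \emph{stop} at level $n$ and time $s$, given the earlier jump times $s_j$. Let $\nu$ be the first $n$ with $\chi_n\le p_n(\zeta_1,\dots,\zeta_n)$. The holding rates do not depend on the actions, and $n-1$ successive uses of \emph{go} lead to level $n$ with probability $v_1/v_n$. Moreover $Z=1$ almost surely unless a phase is entered by time $T$. So \eqref{law} gives
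\begin{equation}\label{os}
J=1+v_1\E[y_\nu].
\end{equation}
Conversely, let $\nu\le\infty$ be any stopping time of the sequence $(\xi_j,\chi_j)$. Then \eqref{os} holds for the policy given by $p_n=\PP(\nu=n\mid\nu\ge n,\zeta_1,\dots,\zeta_n)$.

By \eqref{pr}, $0\le y_n\le1-2^{-n}$. The same calculation from any level $n$ and any time gives $J\le1+v_n$. At the phases $(n,i)$ we have $J\le v_n$. Hence $\varphi\le2V$.

\emph{Step 4: no stopping time is optimal.} By Markov's inequality,
\[
\PP(\zeta_\infty-\zeta_n>d)\le d^{-1}\sum_{j>n}v_j^{-1}\le4^{-n}/3,\qquad n\ge0 .
\]
By \eqref{pr2}, $y_j\to1$ on $\{\zeta_\infty\le2d\}$. So $\sup_\nu\E[y_\nu]\ge2/3$.

Suppose that $\nu$ attains the supremum, and let $E=\{\nu=n,\ \zeta_n\le d\}$. This event is independent of $\zeta_\infty-\zeta_n$. If $\PP(E)>0$, then Fatou's lemma gives
\[
\liminf_{j\to\infty}\E[y_j;E]\ge(1-4^{-n}/3)\PP(E)>(1-2^{-n})\PP(E)\ge\E[y_n;E].
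\]
Replacing $\nu$ by a large $j$ on $E$ would then be a strict improvement. Thus $\zeta_\nu>d$ almost surely on $\{\nu<\infty\}$, and $\E[y_\nu]\le\PP(\zeta_\infty>d)\le1/3$. This is a contradiction. So player 1 has no optimal policy, and there is no Nash equilibrium.
\end{proof}

\begin{proof}[Proof of part (b)]
For $2^{j-1}\le v\le2^j$ we have $\ell(t,v)\le2\ell(t,2^j)$, and each $\ell(\cdot,2^j)$ is bounded. So the failure of \eqref{I} implies that $\int_0^T\sup_{j>i}\ell(t,2^j)dt=\infty$ for every $i$. By monotone convergence, we can split $\{1,2,\dots\}$ into consecutive finite blocks $\Delta_1,\Delta_2,\dots$ with
\[
\int_0^T\max_{j\in\Delta_k}\ell(t,2^j)\,dt\ge k^2 .
\]
Let $S=\{0,1,2,\dots\}$ and $V(j)=2^j$. Each state $j\ge1$ is absorbing, with payoff rate $F(2^j)$ and terminal reward $G(2^j)$. At state $0$, let $r=g=0$, and let $A(0)=\{1,2,\dots,\infty\}$ be the one-point compactification of the positive integers. An action $j\in\Delta_k$ causes a jump to state $j$ at rate $2^{-j}/k$. The action $\infty$ causes no jump.

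The rates are at most $1$ and tend to zero as $j\to\infty$. Also, $\int V(y)q(dy|0,j)=(1-2^{-j})/k$ is at most $1$ and tends to zero. So Assumptions \ref{A1} and \ref{A2} hold, and $\int V\,dq$ is continuous in the action.

Fix $k$, and let player 1 use at time $t$ the least maximizer of $\ell(t,2^j)$ over $j\in\Delta_k$. By \eqref{law},
\[
\varphi(0,0)\ge\frac{e^{-T}}{k}\int_0^T\max_{j\in\Delta_k}\ell(t,2^j)\,dt\ge e^{-T}k .
\]
Since $k$ is arbitrary, $\varphi(0,0)=\infty$.
\end{proof}

\section{Proof of Theorem \ref{T4}}\label{appB}

\begin{proof}
The functions $w_j$ are bounded and increase with $j$. The first inequality is proved exactly as Theorem \ref{T1}(c). The next two hold because $\varphi$ is the value. It remains to prove the last one.

For $x\in S_m$, the measure defining $\cL$ has mass at most $2m$. Also $w_1\le e^{\theta m}$. By induction,
\[
0\le w_{j+1}(t,x)-w_j(t,x)\le e^{\theta m}\,[2m(T-t)]^j/j! .
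\]
Using $z^n/n!\le e^{ez-n}$ for $z\ge0$, the inequality $2e<6$ and the choice of $n$, we get
\[
\eta:=\|w_{n+1}-w_n\|\le e^{\theta m+6mT-n}\le e^{-3mT-m}.
\]
Put $f(t,x)=I_{S_m}(x)e^{3m(T-t)}$. On $S_m$, for all mixed actions,
\[
\cD f\le(-3m+\theta r)e^{3m(T-t)}\le-2m .
\]
When player 2 uses $\pi_2^*$, we also have $\cD w_{n+1}=\cL w_{n+1}-Hw_n\le2m\eta$ on $S_m$. So Proposition \ref{P1}(b) applies to $w_{n+1}+\eta f$. For every $\pi_1$ it gives
\begin{equation}\label{in}
\E^{\pi_1,\pi_2^*}_{t,x}[Z;\Omega_m]\le w_{n+1}(t,x)+e^{-m}.
\end{equation}

Let $L_1=\max\{L,M+\beta\}$. Then $c\le L_1V$ and $g\le L_1V$, so $\{V\le m/L_1\}\subset S_m$. By Lemma \ref{L3}, $\PP(\Omega_m^c)\le L_1e^{\rho T}V(x)/m$. Since $\bar\ell(t,m)\le m^{p-1}$, Lemma \ref{L4} with $N=m$ gives, for $t<T$,
\begin{equation}\label{out}
\E^{\pi_1,\pi_2^*}_{t,x}[Z;\Omega_m^c]\le C_0(1+L_1e^{\rho T})V(x)\,m^{p-1}.
\end{equation}
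For $t=T$ the same bound holds, because $Z\le e^{\theta M}\bar\ell(T,m)(m+V(x))$ by \eqref{aff}. Adding \eqref{in} and \eqref{out}, and using $e^{-m}\le m^{p-1}$, we obtain the claim with $C=1+C_0(1+L_1e^{\rho T})$.
\end{proof}

\end{document}
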